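# Sharp Divergence Bounds for the Jaccard Index of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint range of the Jensen-Shannon divergence and the probability Jaccard index $\mathrm J_{\mathcal P}$, the collision probability of $\mathcal P$-MinHash and of Gumbel sampling with shared noise. Its lower boundary, which Moulton and Jiang left open, is given by an explicit initial value problem. The curve they used to approximate it becomes a true lower bound when multiplied by $3/4$, and by no larger constant. For the Kullback-Leibler and Hellinger divergences we find the lower boundary in closed parametric form, including the sharp Pinsker inequality $D_{\rm KL}\ge\frac32(1-\mathrm J_{\mathcal P})^2$. For all three divergences, and each fixed value of $\mathrm J_{\mathcal P}$ in $(0,1)$, the extremal pairs have a continuously distributed likelihood ratio. Pairs on $n$ elements miss the boundary by order $n^{-2}$, and we compute the constant.

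## I. Introduction

A MinHash [1] turns the similarity of two objects into the probability that their hashes collide. Moulton and Jiang [2] hash a probability distribution $x$ to $\arg\min_i E_i/x_i$, where the $E_i$ are shared independent exponential variables. They call this $\mathcal P$-MinHash, and show that its collision probability is

$$\mathrm J_{\mathcal P}(x,y)=\sum_{i:\,x_i,y_i>0}\frac{1}{\sum_j\max\left(\frac{x_j}{x_i},\frac{y_j}{y_i}\right)}.\tag{1}$$

The same coupling was studied by Angel and Spinka [3] and, on general spaces, by Li and Anantharam [4]. Daliri, Musco and Suresh [5] use it for speculative decoding, under the name Gumbel sampling.

In these applications closeness is often measured by a divergence, so we would like to know what collision probability a given divergence guarantees. Write $\delta=1-\mathrm J_{\mathcal P}$, and let $p$ be the total variation distance. Then $p\le\delta\le 2p/(1+p)$ [2], [3], and Bavarian et al. [6] show that no sampler has a better worst case guarantee in terms of $p$.

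The best general divergence bounds we know of pass through this inequality. Using natural logarithms, let

$$B(p)=\tfrac{1+p}2\ln(1+p)+\tfrac{1-p}2\ln(1-p)=\sum_{j\ge1}\frac{p^{2j}}{2j(2j-1)}.$$

The Jensen-Shannon divergence, $\mathrm{JSD}=\frac12D_{\rm KL}(x\Vert\frac{x+y}2)+\frac12D_{\rm KL}(y\Vert\frac{x+y}2)$, is at least $B(p)$ [7]. Pinsker's inequality says $D_{\rm KL}\ge2p^2$. Thus

$$\mathrm{JSD}\ge B\left(\frac{\delta}{2-\delta}\right),\qquad D_{\rm KL}\ge\frac{2\delta^2}{(2-\delta)^2}.\tag{2}$$

For small $\delta$ these bounds are about $\delta^2/8$ and $\delta^2/2$.

On web documents, Moulton and Jiang saw something much stronger. All but a $10^{-7}$ fraction of their pairs had $\mathrm{JSD}\ge B(\delta)$. They attacked the true lower bound numerically, through Euler-Lagrange equations, and left it undetermined.

Our main contribution is to find that bound and prove it. We will show the following.

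1. For $0<\delta<1$, the possible values of JSD are exactly those with
$$L_{\rm JS}(\delta)\le\mathrm{JSD}\le\frac{\delta}{2-\delta}\ln2,$$
where $L_{\rm JS}$ is given by an explicit initial value problem. The extremal likelihood ratios fill one interval when $\delta$ is below a threshold, and two intervals when it is above.

2. Every pair satisfies
$$\mathrm{JSD}\ge\tfrac34B(\delta),\qquad D_{\rm KL}\ge\tfrac32\delta^2,\qquad H^2\ge\tfrac38\delta^2,$$
where $H^2=1-\sum_i\sqrt{x_iy_i}$. All three constants are optimal. As $\delta\to0$, the first two bounds are three times those of (2). We also find the exact lower boundaries for $D_{\rm KL}$ and $H^2$.

3. For $0<\delta<1$, no pair on a finite set attains any of these three lower boundaries. The gap on $n$ elements is of order $n^{-2}$.

The last item explains why the usual method does not apply. Harremoës and Vajda [8] showed that the joint range of two $f$-divergences is the convex hull of its two element examples, so four elements always suffice. With $\mathrm J_{\mathcal P}$, no finite number does.

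## II. The Profile of a Pair and its Match Probability

We allow $x,y$ to be probability densities with respect to any $\sigma$-finite measure $\mu$, and replace the sums in (1) by integrals, as in [4]. Section VII shows that our bounds remain sharp if only finite sets, of unbounded size, are allowed.

Define the *profile* of the pair and its logarithmic slope by

$$\Phi(s)=\int\max(e^{-s}x,\,e^{s}y)\,d\mu,\qquad m=\Phi'/\Phi .$$

Then $e^{|s|}\le\Phi(s)\le2\cosh s$, and $\ln\Phi$ is 1-Lipschitz. On $\{xy>0\}$ let $\ell=\frac12\ln(x/y)$, and let $\rho$ be the image of the measure $\sqrt{xy}\,d\mu$ under $\ell$. This finite measure determines the law of the likelihood ratio under both $x$ and $y$.

Throughout, $f$ is convex and $C^2$ on $(0,\infty)$, with $f(1)=0$. Its divergence is $D_f=\int yf(x/y)\,d\mu$, with the usual limits where $x$ or $y$ vanishes. Its *weight* is $k(s)=2e^{3s}f''(e^{2s})$.

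| Divergence | $f''(t)$ | $k(s)$ |
|---|---|---|
| JSD | $1/(2t(1+t))$ | $1/(2\cosh s)$ |
| $D_{\rm KL}(x\Vert y)$ | $1/t$ | $2e^s$ |
| $H^2$ | $t^{-3/2}/4$ | $1/2$ |

Our object of study is

$$L_f(\delta)=\inf\{D_f(x,y):\ 1-\mathrm J_{\mathcal P}(x,y)=\delta\}.$$

Call a positive function $\Phi_*$ *regular* if it is $C^1$ and piecewise $C^2$, satisfies $\Phi_*''\ge\Phi_*$, and equals $e^{|s|}$ outside a bounded interval.

The first lemma puts familiar material into convenient coordinates, and we claim no novelty for it. Parts 1 and 2 rewrite the collision formula of [2], [4]. Part 3 is the standard integral representation of an $f$-divergence [9]. Part 4 is the comparison with rescaled weighted Jaccard indices made in [2].

**Lemma II.1.** *For every pair:*

1. *$\Phi''-\Phi=2\rho$ as distributions, and $\mathrm J_{\mathcal P}=\int d\rho/\Phi$.*
2. *$m$ is nondecreasing from $-1$ to $1$, and $\delta=\frac12\int(1-m^2)\,ds$.*
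3. *$D_f=\int k(s)\,(\Phi(s)-e^{|s|})\,ds$.*
4. *$\Phi(s)\ge2\cosh s/(1+\mathrm J_{\mathcal P})$ for all $s$.*

*Conversely, a regular $\Phi_*$ is the profile of the following densities on the real line:*

$$x(s)=\tfrac12e^{s}(\Phi_*''-\Phi_*),\qquad y(s)=\tfrac12e^{-s}(\Phi_*''-\Phi_*).\tag{3}$$

*Proof.* Where $xy>0$, the integrand of $\Phi$ is $\sqrt{xy}\,e^{|s-\ell|}$. The rest of the space contributes a linear combination of $e^{s}$ and $e^{-s}$. Hence $\Phi''-\Phi=2\rho$. Each term of (1) equals $\sqrt{xy}/\Phi(\ell)$, which completes part 1.

It follows that

$$m'=2\rho/\Phi+1-m^2\ \ge0.\tag{4}$$

The bounds on $\Phi$ force $m(\pm\infty)=\pm1$. Integrating (4) gives $2=2\mathrm J_{\mathcal P}+\int(1-m^2)$, which is part 2.

For part 3 we may assume $f'(1)=0$. By Taylor's formula,

$$yf(x/y)=\int_0^1f''(t)(ty-x)_+\,dt+\int_1^\infty f''(t)(x-ty)_+\,dt .$$

After integration over $\mu$, the coefficient of $f''(t)$ is $\int\max(x,ty)\,d\mu-\max(1,t)$. Now substitute $t=e^{2s}$.

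For part 4, use $\Phi(\ell)\le e^{|\ell-s|}\Phi(s)$ in part 1:

$$\mathrm J_{\mathcal P}\,\Phi(s)\ge\int e^{-|\ell-s|}\,d\rho(\ell)=\int\min(e^{-s}x,e^sy)\,d\mu=2\cosh s-\Phi(s).$$

Finally, the functions in (3) have antiderivatives $\frac12e^{s}(\Phi_*'-\Phi_*)$ and $\frac12e^{-s}(\Phi_*'+\Phi_*)$, so each has mass 1. They have $\ell(s)=s$, so their profile solves $\Phi''-\Phi=\Phi_*''-\Phi_*$. It agrees with $\Phi_*$ far to the left, and therefore everywhere. ∎

## III. Intuition about the Extremal Pairs

Three elements are enough to fall below $B(\delta)$. For $x=(\frac12,\frac13,\frac16)$ and $y=(\frac16,\frac13,\frac12)$ we have $\delta=\frac5{12}$ and $\mathrm{JSD}=\frac23B(\frac12)\approx0.0872$, while $B(\frac5{12})\approx0.0895$.

A heuristic expansion suggests how far this can go. Suppose $x/y=1+\epsilon X$, where $X$ has mean 0 and variance 1 under $y$. Then $\mathrm{JSD}\approx\epsilon^2/8$ and $\delta\approx\frac\epsilon2\,\mathbb E|X-X'|$, where $X'$ is an independent copy of $X$. This mean difference is 1 for a fair sign. Its maximum is $2/\sqrt3$, attained by a uniform variable [10]. So we expect a continuum of likelihood ratios, and a factor of $3/4$.

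For general $\delta$, Lemma II.1 expresses $\lambda D_f-\delta$ as a convex functional of $\ln\Phi$. Its Euler-Lagrange equation is $m'=\lambda k\Phi$. The difficulty is that a solution need not be a profile: for distant pairs, (4) would assign it negative mass in the middle. The true optimum leaves a gap there, and the next section gives the conditions that locate it.

## IV. Optimality of a Profile

We first compare an arbitrary pair with a regular one. Starred quantities belong to $\Phi_*$.

**Lemma IV.1.** *Let $\Phi_*$ be regular, let $\Phi$ be any profile, and let $\eta=\ln(\Phi/\Phi_*)$. Then*

$$\delta_*-\delta+\int\frac{m_*'}{\Phi_*}(\Phi-\Phi_*)=\mathcal E,\quad\text{where}\quad \mathcal E=\frac12\int(m-m_*)^2+\int m_*'\,(e^\eta-1-\eta).$$

*Both terms of $\mathcal E$ are nonnegative, and $\mathcal E=0$ only if $\Phi=\Phi_*$.*

*Proof.* The function $\eta$ is Lipschitz, tends to 0 at $\pm\infty$, and has derivative $m-m_*$. By Lemma II.1.2 and integration by parts,

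$$\delta_*-\delta=\frac12\int(m^2-m_*^2)=\frac12\int\eta'^2+\int m_*\eta'=\frac12\int\eta'^2-\int m_*'\eta.$$

Add $\int m_*'(e^\eta-1)$ to both sides. The last claims follow from $m_*'\ge0$ and $\eta(\pm\infty)=0$. ∎

**Definition IV.2.** Let $\Phi_*$ be regular, let $\lambda>0$, and put $\psi=\lambda k-m_*'/\Phi_*$. We call $\Phi_*$ *calibrated* for $f$, with multiplier $\lambda$, if there are points $a_-<b_-\le b_+<a_+$ such that:

1. $\Phi_*=e^{-s}$ for $s\le a_-$, and $\Phi_*=e^{s}$ for $s\ge a_+$.
2. $\psi=0$ on the two *bands* $(a_-,b_-)$ and $(b_+,a_+)$.
3. If the *gap* $(b_-,b_+)$ is nonempty, then on the gap $\Phi_*''=\Phi_*$ and $\int\psi e^{s}=\int\psi e^{-s}=0$. Moreover, $\psi\le0$ on a nonempty subinterval $(s_1,s_2)$, and $\psi\ge0$ on the rest of the gap.

**Theorem IV.3.** *Let $\Phi_*$ be calibrated, with divergence $D_*$. Every pair satisfies*

$$\lambda(D_f-D_*)-(\delta-\delta_*)=\mathcal E+\int\psi\,(\Phi-\Phi_*)\ \ge\ \mathcal E.\tag{5}$$

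*Consequently $\Phi_*$ is the only profile attaining $L_f(\delta_*)$, and*

$$L_f(\delta_*)=D_*=\frac2\lambda-\int_{a_-}^{a_+}k(s)e^{|s|}\,ds.\tag{6}$$

*Proof.* The equality in (5) combines Lemmas II.1.3 and IV.1. The bands contribute nothing to its last integral. Outside $[a_-,a_+]$ we have $\psi=\lambda k\ge0$ and $\Phi\ge\Phi_*$.

On the gap we use the sign change argument of Karlin and Novikoff [11]. As a function of $t=e^{2s}$, the quantity $e^s\Phi=\int\max(x,ty)\,d\mu$ is convex, while $e^s\Phi_*$ is affine on the gap. Subtract from $e^s(\Phi-\Phi_*)$ its chord through $t=e^{2s_1}$ and $t=e^{2s_2}$. This gives constants $\alpha,\beta$ for which

$$\Phi-\Phi_*-\alpha e^{-s}-\beta e^{s}$$

is nonpositive on $(s_1,s_2)$ and nonnegative on the rest of the gap. Its product with $\psi$ is nonnegative, and the subtracted terms integrate to zero against $\psi$. This proves (5).

On the gap $\Phi_*$ is itself a combination of $e^{\pm s}$, so $\int_{a_-}^{a_+}\psi\Phi_*=0$. Therefore $\lambda\int_{a_-}^{a_+}k\Phi_*=\int m_*'=2$, which gives (6). ∎

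**Lemma IV.4.** *Suppose every $\delta\in(0,1)$ has a calibrated profile, with multiplier $\lambda(\delta)$. Then $L_f$ is convex on $(0,1)$, and $L_f(\delta)=\int_0^\delta dt/\lambda(t)$.*

*Proof.* By (5), $L_f$ has a supporting line of slope $1/\lambda(\delta)$ at each $\delta$. So it is convex, and these slopes are nondecreasing. Applying (5) to a pair with $x=y$ gives $L_f(\delta)\le\delta/\lambda(\delta)$, so $L_f(0^+)=0$. ∎

To construct calibrated profiles we will specify $m_*$. The condition $\Phi_*''\ge\Phi_*$ then reads

$$r:=m_*'+m_*^2-1\ge0,$$

and $\rho_*$ has density $\frac12r\Phi_*$.

## V. The Joint Range of $\mathrm J_{\mathcal P}$ and JSD

**Theorem V.1.** *Take either $b=0$ and $c\ge1$, or $b>0$ and $c=(\tanh b)/b$. The solution of*

$$m''=m'\,(m-\tanh s),\qquad m(b)=\tanh b,\qquad m'(b)=c\tag{7}$$

*reaches $1$ at a finite point $a>b$. Put*

$$\delta=\tanh b+\int_b^a(1-m^2)\,ds,\qquad\lambda=m'(a)(1+e^{-2a}).$$

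*Every $\delta\in(0,1)$ arises from exactly one choice of $(b,c)$, and*

$$L_{\rm JS}(\delta)=\frac2\lambda-\ln\frac{1+e^{2a}}2 .$$

*The minimum is attained by a calibrated profile whose measure $\rho$ has a positive density on $b<|s|<a$ and no other mass. There is a threshold $\delta_c\in(0,\frac23]$ such that $b=0$ exactly when $\delta\le\delta_c$.*

*Proof.* Let $Z(s)=\int_b^s(m-\tanh)$, so that $m'=ce^Z$. In both cases $c\ge\operatorname{sech}^2b$. Thus for $s\ge b$,

$$Z''=ce^Z-\operatorname{sech}^2s\ge c(e^Z-1)\ge cZ.$$

Since $Z(b)=Z'(b)=0$,

$$Z'(s)=\int_b^s\cosh\left(\sqrt c\,(s-t)\right)(Z''-cZ)(t)\,dt\ge0 .$$

We conclude that

$$m\ge\tanh s,\qquad m'\ge c.\tag{8}$$

While $m\le1$ we have $Z\le s-b$, so the solution exists until it reaches 1, and by (8) it does reach 1. Since $\tanh b=cb$ in both cases, (8) also gives

$$a\le1/c,\qquad\delta\le\tanh a,\qquad\text{and, if }b=0,\quad\delta=\int_0^1\frac{1-m^2}{m'}\,dm\le\frac2{3c}.\tag{9}$$

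Extend $m$ by $\tanh s$ on $[0,b]$ and by 1 on $[a,\infty)$, and then to an odd function. Define $\Phi_*$ by $\Phi_*'/\Phi_*=m$ and $\Phi_*(a)=e^a$. It is even, and equals $e^{|s|}$ for $|s|\ge a$. We have $r=0$ for $|s|<b$. On $(b,a)$,

$$m'\ge c>\operatorname{sech}^2s\ge1-m^2,$$

so $r>0$. Hence $\Phi_*$ is regular, and Lemma II.1.2 gives the stated $\delta$.

We check calibration with $a_\pm=\pm a$ and $b_\pm=\pm b$. By (7), $m'$ and $\Phi_*/\cosh s$ have the same logarithmic derivative on $(b,a)$. Evaluating at $a$ gives $m'=\lambda\Phi_*/(2\cosh s)$, so $\psi=0$ on the bands.

On the gap $\Phi_*$ is a multiple of $\cosh s$. Matching at $b$ gives

$$\lambda\Phi_*(0)=2c,\qquad \psi\Phi_*=c-\operatorname{sech}^2s\quad(|s|<b).\tag{10}$$

The last function is even and increasing in $|s|$, and it has integral zero because $cb=\tanh b$. So $\psi$ has the required signs and is orthogonal to $\cosh s$. It is orthogonal to $\sinh s$ by parity. Theorem IV.3 now gives the value of $L_{\rm JS}(\delta)$.

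The parameters form a single path, joined at $(b,c)=(0,1)$. Along it $\delta$ is continuous, because $m$ crosses 1 with positive slope. We have $\delta\to0$ as $c\to\infty$ and $\delta\to1$ as $b\to\infty$, so every value in $(0,1)$ occurs. By Theorem IV.3, $\delta$ determines the profile, which in turn determines $b$ and $c$. So $\delta$ is strictly monotone along the path, and $\delta_c$ is its value at $(0,1)$. ∎

We can now say exactly how far the curve of [2] is from being a lower bound.

**Theorem V.2.** *For $0<\delta<1$,*

$$\tfrac34B(\delta)\le L_{\rm JS}(\delta)<B(\delta),$$

*and $L_{\rm JS}(\delta)/B(\delta)\to\frac34$ as $\delta\to0$.*

*Proof.* The two element pair $x=(\frac{1+\delta}2,\frac{1-\delta}2)$, $y=(\frac{1-\delta}2,\frac{1+\delta}2)$ has $1-\mathrm J_{\mathcal P}=\delta$ and $\mathrm{JSD}=B(\delta)$. Its $\rho$ is atomic, so it is not extremal.

Since $B'=\operatorname{artanh}$, Lemma IV.4 reduces the lower bound to $1/\lambda\ge\frac34\operatorname{artanh}\delta$. By (10) and Lemma II.1.4,

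$$\frac1\lambda=\frac{\Phi_*(0)}{2c}\ge\frac1{c(2-\delta)}.$$

By (9), $1/c\ge\operatorname{artanh}\delta$, which settles the case $\delta\ge\frac23$.

If $\delta\le\frac23$, then $1/c\ge\frac32\delta$. This follows from (9) when $b=0$, and from $c<1$ otherwise. Hence

$$\frac1\lambda\ge\frac34\cdot\frac{\delta}{1-\delta/2}\ge\frac34\left(\delta+\frac{\delta^2}2\right).$$

This suffices, because $\operatorname{artanh}\delta\le\delta+\frac{\delta^3}{3(1-\delta^2)}\le\delta+\frac25\delta^2$ in this range.

As $\delta\to0$ we have $b=0$, $c\to\infty$ and $0\le Z\le a\le1/c$. So $m'\sim c$ uniformly on $[0,a]$, which gives $\delta\sim2/(3c)$ and $\lambda\sim2c$. Thus $1/\lambda\sim\frac34\delta$ and $L_{\rm JS}\sim\frac38\delta^2$, while $B\sim\frac12\delta^2$. ∎

The upper boundary is simpler. Moulton and Jiang state that their JSD bounds for the weighted Jaccard index $\mathrm J_{\mathcal W}=\frac{1-p}{1+p}$ hold for $\mathrm J_{\mathcal P}$ too. For the upper bound this does not follow from $\mathrm J_{\mathcal P}\ge\mathrm J_{\mathcal W}$, so we include a proof.

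**Theorem V.3.** *Let $0<\delta<1$. A pair with $1-\mathrm J_{\mathcal P}=\delta$ and $\mathrm{JSD}=D$ exists if and only if*

$$L_{\rm JS}(\delta)\le D\le\frac{\delta}{2-\delta}\ln2 .$$

*Proof.* Parts 1 and 4 of Lemma II.1 give

$$\int\frac{xy}{x+y}\,d\mu=\int\frac{d\rho(s)}{2\cosh s}\ge\frac{\mathrm J_{\mathcal P}}{1+\mathrm J_{\mathcal P}} .$$

The series for $B$ shows that $B(p)\le p^2\ln2$. So, as in Topsøe [12],

$$\mathrm{JSD}=\int\frac{x+y}2B\left(\frac{|x-y|}{x+y}\right)d\mu\le\left(1-2\int\frac{xy}{x+y}\,d\mu\right)\ln2 .$$

Together these prove the upper bound. The pairs $(p,1-p,0)$, $(0,1-p,p)$ attain it.

Now let $D$ lie between the bounds. One of these three element pairs has $\mathrm{JSD}=D$ and $1-\mathrm J_{\mathcal P}\le\delta$. The function $L_{\rm JS}$ is continuous, and by (2) it tends to $\ln2$ at 1. So some extremal pair of Theorem V.1 has $\mathrm{JSD}=D$ and $1-\mathrm J_{\mathcal P}\ge\delta$.

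Following [8], place these two pairs on disjoint spaces and mix them. Both $\Phi$ and $\rho$ are affine in the mixing weight. Hence JSD stays equal to $D$, while $\mathrm J_{\mathcal P}=\int d\rho/\Phi$ varies continuously and passes through $1-\delta$. ∎

## VI. Kullback-Leibler, Hellinger and Other Divergences

For $D_{\rm KL}$ the equation on the bands has elementary solutions. The gap is no longer symmetric, but its endpoints can still be written down.

**Theorem VI.1.** *Choose parameters in one of two ways.*

1. *Take $\lambda\ge\frac13$, $R=1$ and $u_1=u_2=\frac13$.*
2. *Take $R>1$, and set*
$$v=\frac{(R+1)\ln R-2(R-1)}{R^2-1-2R\ln R},\qquad u_1=\frac v{1+v},\qquad u_2=\frac{Rv}{1+Rv},$$
$$\lambda=u_1+u_2-u_1^2-u_1u_2-u_2^2.$$

*Let $U=[0,u_1]\cup[u_2,1]$. The graph of $L_{\rm KL}$ over $(0,1)$ consists of the points*

$$\delta=u_2-u_1+\int_U\frac{2u(1-u)}{\lambda+u^2}\,du,\qquad L_{\rm KL}=\frac1\lambda+\ln\frac{1+\lambda}{\lambda R}-\int_U\frac{2\,du}{\lambda+u^2},$$

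*each attained by a calibrated profile. In particular, every pair satisfies $D_{\rm KL}\ge\frac32(1-\mathrm J_{\mathcal P})^2$, and $\frac32$ is optimal.*

*Proof.* We begin with the algebra of case 2. The numerator and denominator of $v$ are positive, since $\tanh t<t<\sinh t$ for $t>0$. Put

$$C=(u_1+u_2)(1-u_1)(1-u_2),\qquad g(u)=\frac{C}{2u(1-u)^2}-1 .$$

Direct calculation gives $C/(1-u_i)=\lambda+u_i^2$ for $i=1,2$, and

$$\int_{u_1}^{u_2}ug\,du=0,\qquad 2\int_{u_1}^{u_2}(1-u)g\,du=C\ln R-(u_2-u_1)(2-u_1-u_2).$$

The last expression vanishes exactly when $(1+R+2Rv)\ln R=(R-1)(2+(1+R)v)$, which is the definition of $v$.

So $g$ is orthogonal to all affine functions on $[u_1,u_2]$, and must change sign at least twice there. The function $u(1-u)^2$ increases up to $\frac13$ and then decreases. Hence the signs of $g$ are $+,-,+$, and $u_1<\frac13<u_2$.

The inequality $g(u_i)>0$ says that $\lambda>2u_i-3u_i^2$. Since $2u-3u^2$ increases from 0 to its maximum $\frac13$ at $u=\frac13$ and then decreases, we obtain

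$$\lambda>0,\qquad\lambda+u^2\ge2u(1-u)\quad\text{on }U.\tag{11}$$

Also $\lambda<\frac13$, because $\lambda$ is the mean of $2u-3u^2$ over $[u_1,u_2]$. In case 1, (11) is immediate.

In either case, let $u(s)$ rise from 0 to 1 over an interval $[a_-,a_+]$, according to

$$u'=\lambda+u^2\quad\text{for }u\in U,\qquad u'=2u(1-u)\quad\text{for }u_1<u<u_2 .$$

Translate so that $e^{2a_+}=1+1/\lambda$, and extend $u$ by constants. The gap is the interval where $u_1<u<u_2$, and has length $\frac12\ln R$.

Define $\varphi$ by $\varphi'=2u\varphi$ and $\varphi(a_-)=1$. Comparing logarithmic derivatives from left to right shows that $\lambda\varphi=\lambda+u^2$ on both bands and $\lambda\varphi=C/(1-u)$ on the gap. In particular $\varphi(a_+)=e^{2a_+}$.

Thus $\Phi_*=e^{-s}\varphi$ has the required tails. It has $m_*=2u-1$ and $r=2u'-4u(1-u)$, so it is regular by (11). Moreover $\psi\Phi_*=2(\lambda\varphi-u')$, which vanishes on the bands. On the gap, $\psi\Phi_*\,ds=2g(u)\,du$, and the functions $e^{-s}/\Phi_*$ and $e^{s}/\Phi_*$ are constant multiples of $1-u$ and $u$. The properties of $g$ therefore show that $\Phi_*$ is calibrated.

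Lemma II.1.2 gives $\delta=\int2u(1-u)\,ds$, and (6) gives $L_{\rm KL}=1/\lambda+2a_-$. These are the stated formulas, since

$$a_+-a_-=\tfrac12\ln R+\int_U\frac{du}{\lambda+u^2}.$$

As $R\to1$ we have $v\to\frac12$, so the two cases join continuously. As $\lambda\to\infty$, $\delta\to0$. As $R\to\infty$, $\delta\ge u_2-u_1\to1$. So every $\delta\in(0,1)$ occurs.

Finally, $1/\lambda\ge3\delta$. In case 1 this is because $\delta\le\int_0^12u(1-u)\,du/\lambda$, with asymptotic equality as $\lambda\to\infty$. In case 2 it is because $\lambda<\frac13$. Lemma IV.4 gives the inequality and its sharpness. The cases $\delta=0,1$ are trivial. ∎

With $\lambda=\cot^2\theta$ and $0<\theta\le\pi/3$, case 1 becomes

$$\delta=2\theta\cot\theta-2-2\ln\cos\theta,\qquad L_{\rm KL}=\tan^2\theta-2\theta\tan\theta-2\ln\cos\theta .$$

The gap therefore opens at exactly $\delta=\ln4-2+\frac{2\pi}{3\sqrt3}\approx0.5955$.

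**Theorem VI.2.** *Take either $\tau=0$ and $\gamma\ge1$, or $0<\tau<1$ and $\gamma=1-\tau^2/2$. Let $a=\operatorname{artanh}\tau+\int_\tau^1\frac{dm}{\gamma+m^2/2}$. The graph of $L_{H^2}$ over $(0,1)$ consists of the points*

$$\delta=\tau+\int_\tau^1\frac{1-m^2}{\gamma+m^2/2}\,dm,\qquad L_{H^2}=1-\frac{2\gamma-1}{2\gamma+1}\,e^a,$$

*each attained by a calibrated profile. Every pair satisfies $H^2\ge\frac38(1-\mathrm J_{\mathcal P})^2$.*

*Proof.* Build an even $\Phi_*$ as in Theorem V.1, with $b=\operatorname{artanh}\tau$, but with $m'=\gamma+m^2/2$ on $(b,a)$. There $m'\ge1$, so $\Phi_*$ is regular. Also $(\ln m')'=m$, so $m'=\lambda\Phi_*/2$ with $\lambda=(2\gamma+1)e^{-a}$. Hence $\psi=0$ on the bands.

If $b>0$, then $m'(b^+)=1$, so on the gap

$$\psi\Phi_*=\frac{\cosh s}{\cosh b}-\operatorname{sech}^2s.$$

This is even, increasing in $|s|$, and has integral zero. As before $\Phi_*$ is calibrated, and (6) gives the formula. The two cases join continuously, with $\delta\to0$ as $\gamma\to\infty$ and $\delta\to1$ as $\tau\to1$.

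Comparing weights gives $H^2\ge\mathrm{JSD}\ge\frac34B(\delta)\ge\frac38\delta^2$. ∎

The constant $\frac38$ is optimal by the next theorem, which covers close pairs for every smooth divergence.

**Theorem VI.3.** *If $f$ is convex and $C^2$ with $f(1)=0$ and $f''(1)>0$, then $L_f(\delta)\sim\frac32f''(1)\,\delta^2$ as $\delta\to0$.*

*Proof.* Let $\Phi_*$ be the profile of Theorem V.1 at $\delta\le\delta_c$. Then $m_*'/\Phi_*$ equals $\lambda/(2\cosh s)$ on $(-a,a)$ and vanishes outside. For any profile $\Phi$ with the same $\delta$, Lemma IV.1 gives

$$\int_{-a}^a\frac{\Phi-e^{|s|}}{2\cosh s}\,ds\ge L_{\rm JS}(\delta).$$

As $\delta\to0$ we have $a\to0$, so $2k(s)\cosh s\to4f''(1)$ uniformly on $[-a,a]$. By Lemma II.1.3, $D_f\ge(4f''(1)-o(1))L_{\rm JS}(\delta)$, with asymptotic equality for $\Phi_*$. Now use $L_{\rm JS}\sim\frac38\delta^2$. ∎

## VII. Pairs on Finite Sets

Documents have finite vocabularies, so they cannot attain these boundaries. Because (5) contains an exact remainder, we can compute how close they come.

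**Theorem VII.1.** *Let $D_f$ be JSD, $D_{\rm KL}$ or $H^2$, and fix $\delta\in(0,1)$. Let $\lambda$ and $r$ belong to the calibrated profile at $\delta$, and put*

$$A=\frac1{24\lambda}\left(\int r^{2/3}\,ds\right)^3>0 .$$

*As $n\to\infty$, every pair on $n$ elements with $1-\mathrm J_{\mathcal P}=\delta$ has*

$$D_f\ge L_f(\delta)+(A-o(1))\,n^{-2}.$$

*Conversely, there are pairs on $n$ elements with $1-\mathrm J_{\mathcal P}=\delta_n\to\delta$ and $D_f\le L_f(\delta_n)+(A+o(1))\,n^{-2}$.*

*Proof.* For a pair on $n$ elements, $\rho$ consists of at most $n$ atoms. Let $z=m-m_*$. Away from the atoms, (4) gives

$$z'=-r-(m+m_*)z,\qquad|m+m_*|\le2.\tag{12}$$

The function $r$ is uniformly continuous on each band. For an interval $I$ within a band, write $h$ for its length and $r_I$ for the infimum of $r$ on it.

For the lower bound, cut the bands at the atoms and along a grid of mesh $n^{-1/2}$. This gives $N\le n+O(\sqrt n)$ intervals. On each, integrating (12) gives $z=z_0+z_1$, where $z_0'=-r$ and $\|z_1\|\le2h\|z\|$ in $L^2(I)$. Since $|z_0(s)-z_0(t)|\ge r_I|s-t|$,

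$$(1+2h)^2\|z\|^2\ge\|z_0\|^2\ge\frac1{2h}\iint_{I\times I}(z_0(s)-z_0(t))^2\,ds\,dt\ge\frac{r_I^2h^3}{12}.$$

By Hölder's inequality, $\sum_Ir_I^2h^3\ge N^{-2}\left(\sum_Ir_I^{2/3}h\right)^3$. The inner sum tends to $\int r^{2/3}$, uniformly over pairs. The bound now follows from (5) and $\mathcal E\ge\frac12\int z^2$.

For the construction, fix $\epsilon>0$ and let $K$ be the integral of $(r+\epsilon)^{2/3}$ over the bands. Cut the bands into at most $n$ intervals, each carrying at most $K/(n-1)$ of this integral. Each has $h=O(1/n)$. In the pair (3), merge each interval into a single element.

The element made from $I=[s_0,s_1]$ has its value of $\ell$ inside $I$, where it divides $I$ into lengths $h_1$ and $h_2$. For $s$ outside the interior of $I$, the maximum defining the profile takes the same side throughout $I$. So $\Phi=\Phi_*$ off the bands, and $\eta=z=0$ at every interval endpoint.

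Integrate (12) from each end of $I$. By Grönwall's inequality $z=O(h)$, and then, uniformly in $I$,

$$z(s)=\begin{cases}-r_I(s-s_0)+o(h)&\text{left of the atom,}\\ \phantom{-}r_I(s_1-s)+o(h)&\text{right of the atom.}\end{cases}$$

Since $\int_Iz=\eta(s_1)-\eta(s_0)=0$, we have $r_I(h_1-h_2)=o(h)$. Therefore

$$\int_Iz^2=\frac{r_I^2(h_1^3+h_2^3)}3+o(h^3)=\frac{r_I^2h^3}{12}+o(h^3).$$

Each $r_I^2h^3$ is at most $(K/(n-1))^3$. Also $\eta=O(n^{-2})$, so the second term of $\mathcal E$ is $O(n^{-4})$, and $\delta_n\to\delta$ by Lemma IV.1. The integral involving $\psi$ in (5) vanishes, leaving

$$D_f\le L_f(\delta)+\frac{\delta_n-\delta}\lambda+\frac{K^3+o(1)}{24\lambda n^2}.$$

The first two terms are a supporting line of $L_f$, so their sum is at most $L_f(\delta_n)$. Letting $\epsilon\to0$ sufficiently slowly finishes the proof. ∎

## VIII. Utility of the Bounds for Retrieval

Every pair with $\mathrm{JSD}\le t$, where $0<t<\ln2$, collides under $\mathcal P$-MinHash with probability at least $1-L_{\rm JS}^{-1}(t)$. By Theorem VII.1, no larger guarantee holds for all vocabulary sizes. The decimals below are rough numerical evaluations, and no proof depends on them.

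Consider retrieving pairs with JSD below $0.25$ bits, as in [2]. The bound (2) guarantees a collision probability of about $0.27$. Theorem V.2 raises this to about $0.35$, and the exact boundary raises it to about $0.42$. The difference compounds when several hashes are combined into one key.

The gap in Theorem V.1 opens at $\delta_c\approx0.66$. The difference $B-L_{\rm JS}$ appears to peak at about $0.011$ bits, near $\mathrm J_{\mathcal P}=0.55$. The largest violation that Moulton and Jiang observed was $0.0077$ bits, so their sample already reached a large part of what is possible.

## IX. Conclusion

We have found the full joint range of $\mathrm J_{\mathcal P}$ and the Jensen-Shannon divergence, and the exact lower boundaries for the Kullback-Leibler and Hellinger divergences. These are the best guarantees that $\mathcal P$-MinHash admits in terms of each divergence. All three follow from one comparison identity, whose remainder also gives uniqueness of the extremal profile and the cost of a finite vocabulary.
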